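# Near-independence of rank-based extreme angles, with statistical learning applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical angular measure is built from the directions of the largest points of a rank-standardized sample. Ranking makes these directions dependent, and its effect has so far been controlled one statistic at a time. We ask how far their joint law is from that of the independent directions available when the margins are known. We spread each rank uniformly over its grid cell and assume that the log-density of the copula is Lipschitz on the logit scale. Among the order of $k$ extreme angles, a subsample of $o(k)$ is then asymptotically independent in total variation, and this range is sharp. For the extreme points themselves, the approximation already fails beyond $\sqrt k$. Moreover, on any fixed proper fraction of the sample, an event that has probability $\delta$ under known margins has probability at most $e\delta^{1/q}$ under ranks, with $q$ independent of $k$ and of the sample size. These statements hold away from the boundary of the sphere, and on the whole sphere in models such as the multivariate Cauchy distribution. Consequently, moment bounds proved for known margins carry over to ranks for arbitrary classes of functions. We deduce concentration at rate $k^{-1/2}$ over every Vapnik–Chervonenkis class and fast rates for classification in extreme regions.

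## 1. Ranks and the directions of multivariate extremes

Methods that learn from the joint upper tail of a sample of $n$ vectors in $\mathbb R^d$ usually begin with two operations:

1. the components are brought to a common unit-Pareto scale;
2. the standardized points with norm above $n/k$ are retained and reduced to their angles.

If the margins are known, the outcome is an independent sample whose size is of order $k$, and the usual tools of learning theory apply. In practice the first operation uses ranks, so the angles are dependent. This paper asks how dependent they are.

**The empirical angular measure.** The asymptotic distribution of the empirical measure of the rank-based angles was found for $d=2$ in [7, 9]. Clémençon, Jalalzai, Lhaut, Sabourin and Segers [2] obtained finite-sample bounds in every dimension, and thereby justified learning procedures previously analysed for known margins only [15, 19]. Their method encloses certain random sets between deterministic framing sets. It requires sets with regular boundaries and a complexity bound on the framing sets, and it gives the rate $k^{-1/2}\log k$. Classes of functions are left open there; see [3] for a recent survey. Among later results, [1] concerns the tail dependence function, and hence rectangular sets, while the rank-based limit theorem in [18] takes a Gaussian expansion as a hypothesis. These works study particular statistics. To our knowledge, the joint law of the angles has not been examined.

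**How many angles are independent?** A first calculation is discouraging. Two observations never share a rank, whereas independent draws from $k$ cells collide after about $\sqrt k$ draws. Rank-based extreme points therefore stop resembling an independent sample at this birthday bound.

The angles behave much better, because an angle says little about any single coordinate. Theorem 3.1 makes this precise for an arbitrary feature of the observations. If $\tilde Z_i$ and $Z_i$ are the features computed from ranks and from the true margins, then, for $m\le\lceil n/2\rceil$ and every $\phi\ge0$,
$$
\mathbb E\,\phi(\tilde Z_1,\dots,\tilde Z_m)\le e^{m/n}\,\big\{\mathbb E\,\phi(Z_1,\dots,Z_m)^q\big\}^{1/q}.
$$
The exponent $q$ measures how much the feature helps in guessing one coordinate. For angles it is bounded in $n$ and $k$. The price is a smoothness assumption on the copula, which [2] does not need.

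**Related approximations.** The birthday bound is classical in finite de Finetti theorems [6]. Han and Niles-Weed [11] go beyond it for a single uniform permutation observed through a noisy channel. In cryptography, the sum of independent uniform permutations is also known to pass it. We borrow from [4] the idea of accumulating one-step $\chi^2$ divergences, which we use in the manner of the predictable criteria for contiguity [14, Chapter V]. Our setting differs in that the $d$ permutations are dependent, and the copula density is unbounded in the region of interest.

The main tool is an estimate for the conditional law of one observation given the marginal order statistics. Such laws arise for broken samples [5] and discrete Schrödinger bridges [12]. A first-order approximation for the law of finitely many rank vectors, for regular densities, is given in [17].

**Applications to statistical learning.** An empirical measure is the sum of the contributions of two half-samples. The inequality above therefore compares the rank-based and known-margin processes on the full sample, over any class of functions. We apply this to minimum-volume sets and to classification.

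**Outline.** Section 2 fixes the notation. Section 3 contains the main theorem, its specialization to angles and its limits. The applications are in Section 4, and Section 5 concludes. All proofs are in the appendices.

## 2. Standardized extremes

### 2.1. Angular measure

Let $d\ge2$ and let $X$ have continuous marginal distribution functions $F_1,\dots,F_d$. Let $Y$ be a label in a standard Borel space $\mathcal Y$, which is a single point in unsupervised problems. Put $U_j=1-F_j(X_j)$ and $V=1/U$, with operations on vectors taken componentwise. Let $P$ be the law of $(U,Y)$.

For $p\in[1,\infty]$ and $\tau\in[0,1)$, write
$$
\theta_p(v)=v/\|v\|_p,\qquad \mathbb S_p^\tau=\{\theta:\ \|\theta\|_p=1,\ \min_j\theta_j>\tau\}.
$$
Fix integers $1\le k\le n$ and put $t=n/k$. The pre-asymptotic angular measure on $\mathbb S_p^\tau\times\mathcal Y$ is
$$
\Phi_{p,t}(A)=t\,\mathbb P[\|V\|_p\ge t,\ (\theta_p(V),Y)\in A].
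$$
Under multivariate regular variation it approximates the angular measure $\Phi_p$ as $t\to\infty$. Regular variation matters below only for the size of the bias $\Phi_{p,t}-\Phi_p$.

### 2.2. Ranks and empirical angular measures

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Let $R_{ij}$ be the rank of $U_{ij}$ among $U_{1j},\dots,U_{nj}$, so that rank one goes to the largest value of the $j$th variable. The standardization in [2] is $\hat V_i=(n+1)/R_i$. The angles of these points lie in a fixed countable set, so their law cannot be compared with a continuous one. We use instead
$$
\tilde U_{ij}=(R_{ij}-W_{ij})/n,\qquad \tilde V_i=1/\tilde U_i,
$$
where the $W_{ij}$ are independent uniform variables on $(0,1)$, independent of the data. This is the device behind the checkerboard copula [10]. The points $\tilde U_i$ and $1/\hat V_i$ lie in the same grid cell of side $1/n$.

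The empirical angular measure studied here is
$$
\tilde\Phi_p(A)=\frac1k\sum_{i=1}^n\mathbb 1\{\|\tilde V_i\|_p\ge t,\ (\theta_p(\tilde V_i),Y_i)\in A\}.
$$
Its known-margin counterpart $\Phi_p^\circ$ is defined with $V_i$ in place of $\tilde V_i$.

## 3. Comparison with an independent sample

We first explain why angles should be nearly independent (Section 3.1). We then state the general result (Section 3.2), specialize it to angles (Section 3.3) and give examples (Section 3.4).

### 3.1. Features that hide the coordinates

A *feature* is a measurable map $T$ from $(0,1)^d\times\mathcal Y$ to a standard Borel space. It may depend on $n$. Write
$$
Z=T(U,Y),\qquad Z_i=T(U_i,Y_i),\qquad \tilde Z_i=T(\tilde U_i,Y_i).
$$

Reveal the observations one at a time. Given the past, the next rank-based point must avoid all ranks already used, so its law is carried by a sieve and is far from $P$. On this sieve, its density is further distorted by a relative error of order $r^{-1/2}$ near rank $r$. The law of the next *feature*, however, averages both effects over a level set of $T$. A ray through the extreme region crosses of the order of $k$ ranks in each coordinate, so the averaged error is of order $k^{-1/2}$. Each extreme point then adds only $O(1/k)$ to the divergence.

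The amount of averaging is measured by
$$
\pi(z)=\max_{j\le d}\max_{a\le n}\mathbb P\big[\lceil nU_j\rceil=a\mid Z=z\big],\qquad J=n\,\mathbb E\,\pi(Z).
$$
Thus $J\in[1,n]$ is the factor by which $Z$ improves the chance of guessing the grid cell of one coordinate. We call it the *leakage* of $T$, since its logarithm is a version of the maximal leakage of [13].

### 3.2. The comparison inequality

Let $\lambda(u)=\log\{u/(1-u)\}$ and $D(u,u')=\sum_j|\lambda(u_j)-\lambda(u_j')|$.

**Assumption 3.1 (Smoothness).** The law $P$ has a positive density $f$ with respect to $du\,\nu(dy)$, where $\nu$ is $\sigma$-finite. For some $L\ge1$ and all $u,u',y$,
$$
|\log f(u,y)-\log f(u',y)|\le L\,D(u,u').
$$

The assumption allows unbounded densities and tail dependence.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $\varepsilon\in(0,1/2]$. There is a constant $K=K(d,L,\varepsilon)$ with the following property. For every $n$, every feature $T$ with leakage $J$, every $m\le\lceil(1-\varepsilon)n\rceil$ and every measurable $\phi\ge0$, we have, with $q=KJ$,*
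$$
\mathbb E\,\phi(\tilde Z_1,\dots,\tilde Z_m)\le e^{m/n}\big\{\mathbb E\,\phi(Z_1,\dots,Z_m)^q\big\}^{1/q}.\tag{1}
$$
*In particular, the laws $\tilde P_m$ and $P_m$ of the two vectors satisfy, for every event $E$,*
$$
\tilde P_m(E)\le e\,P_m(E)^{1/q},\qquad \mathrm{KL}(\tilde P_m\,\|\,P_m)\le\frac{qm}{n},\qquad \mathrm{TV}(\tilde P_m,P_m)\le\sqrt{\frac{qm}{2n}}.\tag{2}
$$

The proof is in Appendix C. The ranks are computed from all $n$ observations, and no regularity is required of $T$ or $\phi$.

*Remark 3.1 (Unperturbed ranks).* A feature with $N$ values has $J\le N$, because $\mathbb P[\lceil nU_j\rceil=a,\ Z=z]\le1/n$. Moreover, $\hat V_i=(n+1)/\lceil n\tilde U_i\rceil$ is a function of $\tilde U_i$. The theorem therefore also covers the original points $\hat V_i$, observed through any finite Borel partition. The comparison is then with the independent rounded points $(n+1)/\lceil nU_i\rceil$.

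*Remark 3.2 (The full sample).* The theorem does not extend to $m=n$ for general features. Take $T(u)=\mathbb 1\{u_1\le1/2\}$ and $n$ even. Then $J\le2$ and $\sum_i\tilde Z_i=n/2$, an event of probability $O(n^{-1/2})$ under known margins.

### 3.3. The angles of the extreme points

The *angular feature* is
$$
T(u,y)=\begin{cases}(\theta_p(1/u),y)&\text{if }\|1/u\|_p\ge t\text{ and }\theta_p(1/u)\in\mathbb S_p^\tau,\\ *&\text{otherwise.}\end{cases}\tag{3}
$$
It records which observations are extreme, together with their angles and labels. Let $\varsigma$ be Lebesgue measure on $\mathbb S_p^0$ in the coordinates $\log(\theta_j/\theta_1)$, $j\ge2$. For $v>0$ put
$$
\varphi_v(\theta,y)=v\,f(u,y)\prod_ju_j\quad\text{at }u=1/(v\theta),
$$
with $\varphi_v=0$ if $u\notin(0,1)^d$.

**Proposition 3.1 (Leakage of the angle).** *Under Assumption 3.1, the feature (3) satisfies*
$$
J\le1+\int_{\mathbb S_p^\tau\times\mathcal Y}\sup_{v\ge t}\varphi_v\;d\varsigma\,d\nu.\tag{4}
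$$
*If $\mathcal Y$ is finite and $\tau n\ge2k$, then $J\le1+C|\mathcal Y|\log^{d-1}(1/\tau)$, where $C=C(d,L)$.*

For fixed $\tau>0$, the exponent $q$ is therefore bounded in $n$ and $k$. Example 3.1 below gives models in which this remains true for $\tau=0$.

The first $m$ observations contain of the order of $mk/n$ extreme points. By (2), their angles are asymptotically independent whenever this number is $o(k)$. The next result shows that the radii must be discarded and that the range is sharp.

**Proposition 3.2 (Limits of the approximation).** *Suppose that there are no labels, $\tau=0$, $k\to\infty$ and $k/n\to0$.*

*(i) Let the feature retain $1/u$ in place of $\theta_p(1/u)$ in (3). For every copula, if $(mk/n)/\sqrt k\to\infty$, then $\mathrm{TV}(\tilde P_m,P_m)\to1$.*

*(ii) Let $d=2$, $p=\infty$, $k=o(n^{2/3})$, and let $U$ have the Clayton copula with parameter one. For the feature (3), $\mathrm{TV}(\tilde P_m,P_m)\to0$ if and only if $m/n\to0$.*

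*Remark 3.3 (Need for regularity).* If $X$ is comonotone and $\tau=0$, the feature (3) takes two values almost surely, so $J\le2$. Yet the rank-based angles have no atoms, and (1) fails for every $q$.

### 3.4. Examples of copulas

The following claims are verified in Appendix D.

*Example 3.1 (The whole sphere).* Assumption 3.1 holds for the multivariate Cauchy distribution on the positive orthant, the example worked out in [2]. It also holds when $U$ has a Clayton copula with positive parameter. In both models, with finitely many labels, the bound (4) is finite for $\tau=0$, uniformly in $t$.

*Example 3.2 (Other models).* Assumption 3.1 holds for nondegenerate Student copulas and logistic extreme value copulas, and it is preserved by finite mixtures. One may add binary labels whose log-odds are a Lipschitz function of $\theta_p(V)$. Gaussian and Hüsler–Reiss copulas are not covered.

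## 4. Applications to statistical learning

In this section Assumption 3.1 holds, $J$ is the leakage of (3), and $q=K(d,L,1/2)J$. All estimators use the full sample. Classes are taken countable to ensure measurability.

### 4.1. Uniform deviations and minimum-volume sets

**Theorem 4.1.** *For every class $\mathcal H$ of $\Phi_{p,t}$-integrable functions on $\mathbb S_p^\tau\times\mathcal Y$ and every $s\ge1$,*
$$
\Big\|\sup_{h\in\mathcal H}|\tilde\Phi_ph-\Phi_{p,t}h|\Big\|_{L^s}\le2e\,\Big\|\sup_{h\in\mathcal H}|\Phi_p^\circ h-\Phi_{p,t}h|\Big\|_{L^{qs}}.\tag{5}
$$
*Let $\mathcal A$ be a class of Borel subsets of $\mathbb S_p^\tau\times\mathcal Y$ with VC-dimension at most $V_{\mathcal A}\ge1$. Let $\delta\in(0,1)$ and $x=q\log(6/\delta)$. With probability at least $1-\delta$,*
$$
\sup_{A\in\mathcal A}|\tilde\Phi_p(A)-\Phi_p(A)|\le\sup_{A\in\mathcal A}|\Phi_{p,t}(A)-\Phi_p(A)|+\sqrt{\frac{2d^{1+1/p}}{k}}\big(60\sqrt{V_{\mathcal A}}+2\sqrt x\big)+\frac{4x}{3k}.\tag{6}
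$$

By Jensen's inequality, (5) also holds for the non-randomized estimator obtained by averaging $\tilde\Phi_p$ over the $W_{ij}$.

In contrast with [2, Theorem 3.1], the bound (6) has no framing gap, no factor $\log k$ and no condition on the boundaries of the sets. Its complexity term involves $\mathcal A$ itself. The parameter $\tau$ enters through a power of $\log(1/\tau)$ instead of $\tau^{-1/2}$, and it does not enter at all in Example 3.1.

The right-hand side of (6) is thus a valid tolerance for the minimum-volume set procedure of [2, Section 4.1], for any VC-class of candidate sets. Inequality (5) extends such guarantees to real-valued losses.

### 4.2. Fast rates for classification in extreme regions

Let $\mathcal Y=\{-1,1\}$ and let $\mathcal G$ be a class of classifiers on $\mathbb S_p^\tau$ with VC-dimension at most $V_{\mathcal G}\ge1$. The tail risk is
$$
\mathcal R(g)=\Phi_{p,t}\{(\theta,y):g(\theta)\ne y\}.
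$$
Let $\tilde g$ minimize the same expression with $\tilde\Phi_p$ in place of $\Phi_{p,t}$. A uniform deviation bound, as used in [2], cannot give an excess risk of smaller order than $k^{-1/2}$. Since (2) applies to all events, it also transfers the localized inequalities used under the margin condition of [20].

**Theorem 4.2.** *Suppose that $g^*$ minimizes $\mathcal R$ over $\mathcal G$ and that, for some $\alpha\in(0,1)$ and $\beta_0>0$,*
$$
\Phi_{p,t}\{g\ne g^*\}\le\beta_0\{\mathcal R(g)-\mathcal R(g^*)\}^\alpha,\qquad g\in\mathcal G.
$$
*Then there is $C=C(d,\alpha,\beta_0)$ such that, with probability at least $1-\delta$,*
$$
\mathcal R(\tilde g)-\mathcal R(g^*)\le C\left\{\frac{V_{\mathcal G}\log(ek)+q\log(12/\delta)}{k}\right\}^{1/(2-\alpha)}.
$$

## 5. Conclusion

For smooth copulas, most of the dependence that ranking creates among extreme points disappears when the radii are discarded. A vanishing fraction of the angles is asymptotically independent, and any fixed proper fraction is contiguous to an independent sample. This suffices to transfer deviation bounds for the full empirical angular measure.

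We do not know whether (1) holds with $m=n$ for the angular feature. Our argument needs a positive fraction of the ranks to remain unused. We have not tracked the constant $K$. It would also be useful to replace the Lipschitz assumption by a moment condition that includes the Hüsler–Reiss model.

## Appendix A. Auxiliary results

In Appendices A–C, the positive constants $C$ and $c$ depend only on $(d,L,\varepsilon)$ and may change from line to line.

For $u\in(0,1)$ put $\underline u=\min(u,1-u)=1/(1+e^{|\lambda(u)|})$. This quantity changes by a factor of at most $e$ over a logit interval of length one. For vectors, $\underline u=\min_j\underline u_j$. For a rank $a\in\{1,\dots,N\}$ put $\underline a=\min(a,N+1-a)$. If $a=\lceil Nu\rceil$, then $\underline a-1\le N\underline u\le\underline a$.

**Lemma A.1.** *Let $f(u)$ be the density of $U$ and $f_I$ that of $(U_j)_{j\in I}$. These satisfy the Lipschitz inequality of Assumption 3.1, and the univariate densities equal one everywhere. Moreover, for any $j_0\in I$,*
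$$
f_I(u)\le C\prod_{j\in I\setminus\{j_0\}}\underline u_j^{-1},\qquad |\log f(u)|\le C+L\sum_j|\lambda(u_j)|.
$$

*Proof.* The inequality $f(u,y)\le e^{LD(u,u')}f(u',y)$ is preserved by integration over $y$ and over common coordinates. Hence the univariate densities are continuous, and so equal one everywhere.

Keep $u_{j_0}$ fixed and integrate $f_I$ over the points whose other logits are within one of those of $u$. This set has volume at least $c\prod_{j\ne j_0}\underline u_j$, and the integral is at most one. This gives the first bound.

The cube $\{\underline u\ge1/(4d)\}$ has probability at least $1/2$, so $f\ge1/2$ somewhere on it. Together with the first bound, this shows that $|\log f|\le C$ at the centre of the cube. The second bound follows. ∎

**Lemma A.2.** *Let $O_1<\dots<O_N$ be uniform order statistics.*

*(i) For $u\in(0,1)$ and $\eta\in(0,1]$, $\ \mathbb P[|\lambda(O_{\lceil Nu\rceil})-\lambda(u)|>\eta]\le2e^{-cN\underline u\eta^2}$.*

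*(ii) For $x>0$, with probability at least $1-Ce^{-cx}$, we have $|\lambda(O_{\lceil Nu\rceil})-\lambda(u)|\le2$ for all $u$ with $N\underline u\ge x$.*

*(iii) $\mathbb E\exp\big[\tfrac14\sum_a\log^+\{\underline a/(6N\underline O_a)\}\big]\le C$.*

*Proof.* (i) Let $\lambda(u_\pm)=\lambda(u)\pm\eta$. Then $|u_\pm-u|\ge\underline u\eta/(2e)$ and $u_\pm(1-u_\pm)\le e\underline u$. The event requires a $\mathrm{Bin}(N,u_+)$ count to be below $Nu$, or a $\mathrm{Bin}(N,u_-)$ count to be at least $Nu$. Apply Bernstein's inequality.

(ii) We may assume $x\ge1$. Sum (i), with $\eta=1$, over the points with integer logit and $N\underline u\ge x/e$. The values of $N\underline u$ grow geometrically, so the sum is at most $Ce^{-cx}$. Monotonicity handles the intermediate points.

(iii) Let $S=\sum_a\log^+\{a/(6NO_a)\}$. If $b$ is the largest index with $O_b<b/(6N)$, then $S\le\sum_{a\le b}\log\{b/(6NO_a)\}$. If there is no such index, $S=0$. Hence
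$$
\mathbb Ee^{S/2}\le1+\sum_{b\ge1}\binom Nb\Big\{\int_0^{b/(6N)}\Big(\frac b{6Nu}\Big)^{1/2}du\Big\}^b\le1+\sum_{b\ge1}(e/3)^b.
$$
The sum in the statement is at most $S$ plus its mirror image under $u\mapsto1-u$. Conclude by the Cauchy–Schwarz inequality. ∎

**Lemma A.3** ([16, Lemma 2.1]). *Suppose that changing the $i$th argument of $F:\{0,1\}^n\to\mathbb R$ changes its value by at most $c_i$. If $\zeta$ is uniform among the vectors with a given number of ones, then $\mathbb P[F(\zeta)-\mathbb EF(\zeta)\ge x]\le\exp\{-x^2/(8\sum_ic_i^2)\}$ for $x>0$.*

## Appendix B. One point of a broken sample

Let $U_1,\dots,U_\ell$ be independent with density $f$. Let $\mathcal O=(O_{j,a})$ collect the order statistics of the $d$ columns. For $r\in\{1,\dots,\ell\}^d$ write $O_r=(O_{j,r_j})_{j\le d}$, and define $w(r)$ by
$$
\mathbb P[U_1=O_r\mid\mathcal O]=\ell^{-d}f(O_r)\,w(r).\tag{7}
$$
Given $\mathcal O$, a rank matrix has probability proportional to $\prod_if(U_i)$. Hence, up to a factor not depending on $r$, the weight $w(r)$ is the sum of $\prod_{i\ge2}f(U_i)$ over the rank matrices with first row $r$. By exchangeability, each single rank of $U_1$ is uniform given $\mathcal O$.

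**Lemma B.1.** *(i) For all $r,r'$, $\ |\log w(r)-\log w(r')|\le L\,D(O_r,O_{r'})$.*

*(ii) Let $r,r'$ differ only in coordinate $j$, and put $a=\min(\underline r_j,\underline r_j')$. For $\eta\in(0,1]$,*
$$
\mathbb E\big[w(r)\,\mathbb 1\{|\log w(r')-\log w(r)|>\eta\}\big]\le Ce^{-ca\eta^2}.
$$

*(iii) $\log w(r)\le C+L\sum_j|\lambda(O_{j,r_j})|+(2L/\ell)\sum_{j,b}|\lambda(O_{j,b})|$.*

*Proof.* (i) It suffices to change one coordinate $j$. Exchanging the entries $r_j$ and $r_j'$ in column $j$ is a bijection between the two sets of rank matrices. It alters a single factor of $\prod_{i\ge2}f(U_i)$, to which Lemma A.1 applies.

(ii) Let $\mathbb P^0$ be the law under which $U_1$ is uniform on the cube and the other points are unchanged. By (7), for every $F\ge0$,
$$
\mathbb E[w(r)F(\mathcal O)]=\ell^d\,\mathbb E^0[\mathbb 1\{U_1=O_r\}F(\mathcal O)].
$$

On the event $U_{1j}=O_{j,r_j}$, give the first point the value $O_{j,r_j'}$ in column $j$. Distribute the other values of that column among the other points, keeping their relative order. Call the new points $U_i'$ and put
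$$
\Lambda=\prod_{i\ge2}f(U_i')/f(U_i).
$$
This shift is again a bijection between the rank matrices with first rows $r$ and $r'$. Therefore
$$
w(r')/w(r)=\mathbb E^0[\Lambda\mid\mathcal O,\ U_1=O_r].
$$

Let $S_l$ be the $r_l$th of the $\ell$ spacings formed by $U_{2l},\dots,U_{\ell l}$, so that $\mathbb E(\ell S_l)^h\le h!$ for integers $h\ge1$. By Hölder's inequality, $\mathbb Ew(r)=\mathbb E\prod_l\ell S_l\le d!$.

Put $I=\ell\,\mathbb 1\{U_{1j}=O_{j,r_j}\}$ and let $|s|\ge1$. Apply Jensen's inequality, integrate out $U_{1l}$ for $l\ne j$, and use the Cauchy–Schwarz inequality:
$$
\mathbb E\Big[w(r)\Big\{\frac{w(r')}{w(r)}\Big\}^s\Big]\le\mathbb E^0\Big[I\Lambda^s\prod_{l\ne j}\ell S_l\Big]\le C\,\{\mathbb E^0[I\Lambda^{2s}]\}^{1/2}.\tag{8}
$$
The last step uses $\mathbb E^0[I\prod_{l\ne j}(\ell S_l)^2]=\mathbb E[\ell S_j\prod_{l\ne j}(\ell S_l)^2]\le C$.

Given column $j$, the factors of $\Lambda$ are independent. Each has mean one, because the $j$th margin of $f$ is uniform. Each point that moves crosses one gap $\delta_b=\lambda(O_{j,b+1})-\lambda(O_{j,b})$ with $a\le b\le\ell-a$, and distinct points cross distinct gaps.

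Put $\psi(x)=\min(x,x^2)$. If $\mathbb Ee^\zeta=1$ and $|\zeta|\le x$, then Jensen's inequality and Hoeffding's lemma give $-x^2/2\le\mathbb E\zeta\le0$. A second use of Hoeffding's lemma gives $\log\mathbb Ee^{2s\zeta}\le\psi(2|s|x)$. Since $I$ has mean one and is independent of the order statistics of column $j$,
$$
\mathbb E^0[I\Lambda^{2s}]\le\mathbb E\exp\sum_{b=a}^{\ell-a}\psi(2|s|L\delta_b).
$$

By Rényi's representation, $\delta_b=E_b/b+E_b'/(\ell-b)$, where each of $(E_b)$ and $(E_b')$ is a sequence of independent standard exponential variables. We have $\psi(x+y)\le2\psi(x)+2\psi(y)$ and $e^{4\psi(x)}\le1+4x^2e^{4x}$. For $|s|\le a/(16L)$, the Cauchy–Schwarz inequality therefore bounds the last display by
$$
\prod_{b\ge a}\mathbb Ee^{4\psi(2|s|LE_b/b)}\le\prod_{b\ge a}(1+Cs^2/b^2)\le e^{Cs^2/a}.
$$
Insert this in (8) and apply Markov's inequality with $s=\pm c'a\eta$, for a small constant $c'$. If $c'a\eta<1$, the claim follows instead from $\mathbb Ew(r)\le d!$.

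(iii) The probabilities (7) sum to one. By Jensen's inequality, the average of $\log f(O_{r'})+\log w(r')$ over $r'$ is at most zero. Bound the first term from below by Lemma A.1 and the second by (i). ∎

Write $r(u)=\lceil\ell u\rceil$ and $w_0=w(r(\tfrac12,\dots,\tfrac12))$. Define
$$
\omega(u)=\min_r\{\log(w(r)/w_0)+L\,D(u,O_r)\}.
$$
By Lemma B.1(i), $\omega$ is $L$-Lipschitz for $D$ and $w(r)=w_0e^{\omega(O_r)}$.

**Proposition B.1.** *There is a constant $C_1=C_1(d,L)$ such that the following hold.*

*(i) With probability at least $1-Ce^{-c\ell}$, we have $1/C_1\le w_0\le C_1$.*

*(ii) For $u\in(0,1)^d$ and $\eta\in(0,1]$, $\ \mathbb P[|\omega(u)|>C_1\eta]\le Ce^{-c\ell\underline u\eta^2}$.*

*(iii) For $x>0$, with probability at least $1-Ce^{-cx}$, we have $|\omega(u)|\le C_1$ for all $u$ with $\ell\underline u\ge x$.*

*Proof.* (i) Let $\mathcal C=\{r(u):\underline u\ge1/(4d)\}$. Then $|\mathcal C|\ge\ell^d/2$. Since single ranks are conditionally uniform,
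$$
\tfrac12\le\ell^{-d}\sum_{r\in\mathcal C}f(O_r)w(r)\le1.
$$
By Lemma A.2(ii), with probability at least $1-Ce^{-c\ell}$, the logits of all $O_r$ with $r\in\mathcal C$ are bounded by $C$. On that event, $f(O_r)$ and $w(r)/w_0$ are bounded above and below on $\mathcal C$. Hence $1/C_0\le w_0\le C_0$ for a constant $C_0$.

(ii) Move from $(\frac12,\dots,\frac12)$ to $u$ in $d$ steps, changing one coordinate at a time in order of increasing $\underline u_j$. Call a step from $u'$ to $u''$ *bad* if
$$
w(r(u'))\ge e^{-d}/C_0\quad\text{and}\quad|\log w(r(u''))-\log w(r(u'))|>\eta.
$$
By Lemma B.1(ii), the step that changes coordinate $j$ is bad with probability at most $Ce^{-c\ell\underline u_j\eta^2}$. If $w_0\ge1/C_0$ and no step is bad, induction along the path gives $|\omega(O_{r(u)})|\le d\eta$. Finally, $|\omega(u)-\omega(O_{r(u)})|\le L\,D(u,O_{r(u)})$, which is controlled by Lemma A.2(i).

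(iii) We may assume $1\le x\le\ell/2$. Take $\eta=1$ and consider the paths to all points with integer logits and $\ell\underline u\ge x$. These logits are at most $H=\log(\ell/x)$ in absolute value.

Because of the order chosen, a step that sets $|\lambda(u_j)|=h$ starts from a point whose logits are zero or have absolute value in $[h,H]$. There are at most $C(H-h+1)^d$ such steps. Each is bad with probability at most $C\exp(-cxe^{H-h})$. The sum over $h$ is at most $Ce^{-cx}$.

Arguing as in (ii), now with Lemma A.2(ii), we bound $\omega$ at all these points simultaneously. Every $u$ with $\ell\underline u\ge x$ is within $D$-distance $d$ of one of them. ∎

## Appendix C. Proof of Theorem 3.1

Let $\mathcal F_i$ be generated by the marginal order statistics of the full sample and by $(U_h,Y_h,W_h)_{h\le i}$. Then $\tilde Z_i$ is $\mathcal F_i$-measurable.

In Steps 1–4 we fix $i\le\lceil(1-\varepsilon)n\rceil$ and put $\ell=n-i+1\ge\varepsilon n$. The $\sigma$-field $\mathcal F_{i-1}$ is also generated by $(U_h,Y_h,W_h)_{h<i}$ and the order statistics of the last $\ell$ observations. By independence, Appendix B applies to those $\ell$ observations, with $U_i$ as first point. It provides $w_0$ and $\omega$.

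**Step 1: The conditional law of the next point.** For $u\in(0,1)^d$, let $\iota_j(u)$ be the index of the observation with rank $\lceil nu_j\rceil$ in column $j$. Put
$$
o_j(u)=U_{\iota_j(u),j},\qquad \xi(u)=\prod_{j=1}^d\frac n\ell\,\mathbb 1\{\iota_j(u)\ge i\}.
$$
Both $o$ and $\xi$ are $\mathcal F_{i-1}$-measurable. Let $Q$ be the conditional law of $(\tilde U_i,Y_i)$ given $\mathcal F_{i-1}$. Given $U_i$, the label has density $f(U_i,y)/f(U_i)$. By (7), $Q$ therefore has $P$-density
$$
g(u,y)=w_0\,\xi(u)\,e^{\Delta(u,y)},\qquad \Delta(u,y)=\omega(o(u))+\log\frac{f(o(u),y)}{f(u,y)}.\tag{9}
$$
Under $Q$, each coordinate of $u$ has Lebesgue density at most $n/\ell\le1/\varepsilon$.

We have $|\Delta(u,y)|\le\bar\Delta(u):=|\omega(u)|+2L\,D(o(u),u)$. Proposition B.1(ii) and Lemma A.2(i) give
$$
\|\bar\Delta(u)\wedge1\|_{L^s}\le C\sqrt{s/(n\underline u)},\qquad s\ge1.\tag{10}
$$

Let $\rho=\rho_i$ be the smallest integer in $[1,n/4]$ such that $w_0\le C_1$ and, on the set $B=\{u:n\underline u\ge\rho\}$,
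$$
|\omega(u)|\le C_1,\qquad\max_j|\lambda(o_j(u))-\lambda(u_j)|\le2.
$$
If there is no such integer, put $\rho=n$ and $B=\varnothing$. Proposition B.1(i) and (iii) and Lemma A.2(ii) give $\mathbb P[\rho>x]\le Ce^{-cx}$. Identifying $B$ with $B\times\mathcal Y$, we obtain
$$
\|\rho\|_{L^s}\le Cs,\qquad P(B^c)+Q(B^c)\le C\rho/n,\qquad g+\bar\Delta\le C\ \text{ on }B.\tag{11}
$$

**Step 2: The outermost ranks.** With $a_j=\lceil nu_j\rceil$, define
$$
\chi(u)=\sum_j\log^+\frac{\underline a_j}{6n\,\underline o_j(u)},\qquad\Xi=\sum_{h=1}^n\chi(\tilde U_h).
$$
Every rank occurs once in each column. Lemma A.2(iii) and Hölder's inequality thus give $\mathbb Ee^{\Xi/(4d)}\le C$.

We claim that, for some constant $C_2\ge1$ and all $u\notin B$ with $\xi(u)>0$,
$$
\log g(u,y)\le C_2\{\beta(u)+\chi(u)+\Xi/n\},\qquad\beta(u):=\log\frac{e\rho}{n\underline u}\ge1.\tag{12}
$$

Suppose first that $B\ne\varnothing$. Let $\bar u$ be obtained by clipping the coordinates of $u$ to $[\rho/n,1-\rho/n]$. Then $|\lambda(u_j)-\lambda(\bar u_j)|\le\beta(u)$, so $|\omega(u)|\le C\beta(u)$. If $u_j<\rho/n$, the definition of $\chi$ and the monotonicity of $o_j$ give
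$$
\lambda(u_j)-C-\chi(u)\le\lambda(o_j(u))\le\lambda(\bar u_j)+2\le\lambda(u_j)+\beta(u)+2.
$$
The case $u_j>1-\rho/n$ is symmetric, and the other coordinates are controlled by the definition of $\rho$. Hence $\bar\Delta\le C(\beta+\chi)$, which gives (12).

Suppose next that $B=\varnothing$, so that $\beta(u)=\log(e/\underline u)$. Since $|\lambda(o)|\le\log(1/\underline o)$,
$$
\sum_j|\lambda(o_j(u))|\le C\beta(u)+\chi(u),\qquad\sum_{h,j}|\lambda(U_{hj})|\le d\sum_{a=1}^n\log\frac{6n}{\underline a}+\Xi\le Cn+\Xi.
$$
Now Lemma B.1(iii) bounds $w_0e^{\omega(o(u))}$, and Assumption 3.1 bounds the density ratio in (9). This proves (12).

**Step 3: Averaging over a level set.** Let $\mu$ be a non-random probability measure on $(0,1)^d$. Write $\mu_j(a)$ and $\mu_{jl}(a,b)$ for the laws of $\lceil nu_j\rceil$ and $(\lceil nu_j\rceil,\lceil nu_l\rceil)$. Put $\pi=\max_{j,a}\mu_j(a)\ge1/n$. We claim that, for $s\ge1$,
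$$
\Big\|\int(\bar\Delta\wedge1)\,d\mu\Big\|_{L^s}+\Big\|\int(\xi-1)\,d\mu\Big\|_{L^s}\le C\sqrt{s\pi}.\tag{13}
$$

Splitting the sum at $\underline a=1/\pi$ gives
$$
\sum_a\mu_j(a)\,\underline a^{-1/2}\le\sqrt\pi+2\pi\sum_{a\le1/\pi}a^{-1/2}\le5\sqrt\pi.\tag{14}
$$
The bound on the first term of (13) follows from (10), (14) and Minkowski's inequality.

For the second term, condition on the unordered set of the $n$ rank vectors. Those with index at least $i$ form a uniformly chosen subset of size $\ell$. Adding or removing the vector $R$ changes $\int\xi\,d\mu$ by at most $\varepsilon^{-d}\sum_j\mu_j(R_j)$. The squares of these bounds sum to at most $C\pi$. By Lemma A.3, $\int\xi\,d\mu$ differs from its conditional mean by at most $C\sqrt{s\pi}$ in $L^s$.

The conditional mean of $\xi(u)$ lies in $[1-d^2/\ell,1]$ when $\iota_1(u),\dots,\iota_d(u)$ are distinct, and in $[0,\varepsilon^{-d}]$ otherwise. It therefore remains to bound, for $j\ne l$,
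$$
\mu\{\iota_j=\iota_l\}=\sum_{h=1}^n\zeta_h,\qquad\zeta_h=\mu_{jl}(R_{hj},R_{hl})\in[0,\pi].
$$
We have $P\{\lceil nu_j\rceil=a,\ \lceil nu_l\rceil=b\}\le C/(n\underline b)$. This follows from Lemma A.1 if $\underline b\ge2$ and is trivial if $\underline b=1$. For $h\le\lceil n/2\rceil$, the bounds (11) at step $h$ and (14) give
$$
\mathbb E[\zeta_h\mid\mathcal F_{h-1}]\le\frac Cn\sum_b\frac{\mu_l(b)}{\underline b}+\frac{C\pi\rho_h}n\le\frac Cn(\sqrt\pi+\pi\rho_h).
$$
Since $e^x\le1+2x$ on $[0,1]$,
$$
\mathbb E\exp\Big\{\pi^{-1}\sum_{h\le\lceil n/2\rceil}\big(\zeta_h-2\,\mathbb E[\zeta_h\mid\mathcal F_{h-1}]\big)\Big\}\le1.
$$
Hence $\|\sum_{h\le\lceil n/2\rceil}\zeta_h\|_{L^s}\le C(\sqrt\pi+s\pi)$. The sum is also at most one, so its norm is at most $C\sqrt{s\pi}$. Exchangeability gives the same bound for the remaining indices. This proves (13).

**Step 4: A one-step likelihood ratio.** Let $P_z$ be the conditional law of $(U,Y)$ given $Z=z$. With $z=T(u,y)$, put
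$$
G(u,y)=\frac1{P_z(B)}\int_Bg\,dP_z\ \text{ on }B,\qquad G=g\ \text{ off }B.
$$
Then $G$ is the conditional expectation of $g$ under $P$, given a $\sigma$-field with respect to which $T$ and $B$ are measurable. So $G>0$ holds $Q$-almost surely, and
$$
\int\frac{\phi(T)}G\,dQ\le\int\phi(T)\,dP\qquad\text{for all }\phi\ge0.\tag{15}
$$

Let $H=G$ on $B$ and $H=e^{C_2\beta}$ off $B$, and put $\gamma_0=1/(2C_2)$. The bound on the marginal densities of $Q$ gives
$$
\int_{B^c}H^{\gamma_0}\,dQ\le\sum_j\int_{\{n\underline u_j<\rho\}}\Big(\frac{e\rho}{n\underline u_j}\Big)^{1/2}dQ\le\frac{C\rho}n.
$$

Suppose that $B\ne\varnothing$. The mean of $G$ on $B$ is $\bar G=Q(B)/P(B)\le C$, and
$$
\int_B(G-1)\,dQ=\int_B(G-\bar G)^2dP+\bar G\{Q(B)-P(B)\}\le\int_B(G-w_0)^2dP+C\,P(B^c).
$$
By (9) and (11), on $B$ we have
$$
|G-w_0|\le P_z(B)|G-w_0|+C\,P_z(B^c)\le C\{S(z)+P_z(B^c)\},
$$
where
$$
S(z)=\Big|\int(\xi-1)\,dP_z\Big|+\int(\bar\Delta\wedge1)\,dP_z.
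$$

Combine these bounds with $G^{\gamma_0}\le1+\gamma_0(G-1)$. Whether or not $B$ is empty, we obtain
$$
\int H^{\gamma_0}\,dQ\le1+\Psi_i,\qquad\Psi_i:=\frac{C\rho}n+C\int S(z)^2\,\mathbb P[Z\in dz].
$$
Apply (13) to each $P_z$. With (11) and Minkowski's inequality, this gives
$$
\|\Psi_i\|_{L^s}\le Cs\{1/n+\mathbb E\,\pi(Z)\}\le CsJ/n,\qquad s\ge1.\tag{16}
$$

**Step 5: Multiplying the steps.** Let $G_i$ and $H_i$ be the functions of step $i$ evaluated at $(\tilde U_i,Y_i)$. Put
$$
\Pi=\prod_{i\le m}G_i,\qquad M=\prod_{i\le m}H_i^{\gamma_0}e^{-\Psi_i},\qquad\Xi_m=\sum_{i\le m}\chi(\tilde U_i).
$$
Successive conditioning gives $\mathbb EM\le1$ and, by (15),
$$
\mathbb E[\phi(\tilde Z_1,\dots,\tilde Z_m)/\Pi]\le\mathbb E\,\phi(Z_1,\dots,Z_m)\qquad\text{for all }\phi\ge0.\tag{17}
$$
By (12), $\Pi\le M^{2C_2}e^N$, where
$$
N=C_2\Big(2\sum_{i\le m}\Psi_i+\Xi_m+\frac mn\,\Xi\Big).
$$

The first and last terms of $N$ have $L^s$-norms at most $CsJm/n$, by (16) and Step 2. For the middle term and small $\sigma>0$, exchangeability gives
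$$
\mathbb Ee^{\sigma\Xi_m}-1\le\sigma\,\mathbb E[\Xi_me^{\sigma\Xi}]=\sigma\frac mn\,\mathbb E[\Xi e^{\sigma\Xi}]\le C\sigma\frac mn.
$$
Expand the exponentials of the other two terms and use Hölder's inequality. This yields $\log\mathbb Ee^{\sigma N}\le C\sigma Jm/n$ for $0<\sigma\le c/J$.

Let $q=KJ$ and $\gamma=1/(q-1)$. If $K$ is large enough, then $4C_2\gamma\le1$ and
$$
\mathbb E\,\Pi^\gamma\le(\mathbb EM^{4C_2\gamma})^{1/2}(\mathbb Ee^{2\gamma N})^{1/2}\le e^{C\gamma Jm/n}\le e^{m/n}.
$$
Write $\phi=(\phi^q/\Pi)^{1/q}\,\Pi^{1/q}$. Hölder's inequality and (17) now give (1).

Taking $\phi$ to be an indicator gives the first bound in (2). Next take $\phi=e^{F/q}$ with $F$ bounded. Jensen's inequality gives
$$
\int F\,d\tilde P_m\le\frac{qm}n+\log\int e^F\,dP_m.
$$
The second bound follows from the variational formula for the Kullback–Leibler divergence, and the third from Pinsker's inequality. ∎

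## Appendix D. Proofs for angles and examples

*Proof of Proposition 3.1.* Under the change of variables $u=1/(v\theta)$, we have $du=\prod_ju_j\,v^{-1}dv\,d\varsigma(\theta)$. Hence $(1/\|V\|_p,\theta_p(V),Y)$ has density $\varphi_v(\theta,y)$ at $(1/v,\theta,y)$, with respect to the product of Lebesgue measure, $\varsigma$ and $\nu$.

Given $\theta$, the event $\lceil nU_j\rceil=a$ confines $1/v$ to an interval of length $\theta_j/n\le1/n$. So the measure $\mathbb P[\lceil nU_j\rceil=a,\ Z\in\cdot\,]$ has density at most $n^{-1}\sup_{v\ge t}\varphi_v$ on $\mathbb S_p^\tau\times\mathcal Y$. Its mass at $*$ is at most $1/n$. Maximizing over $(j,a)$ and integrating gives (4).

For finite $\mathcal Y$, take $\nu$ to be counting measure, so that $f(u,y)\le f(u)$. If $\tau t\ge2$, all relevant $u_j$ are at most $1/2$. Choose $j_0$ with $\theta_{j_0}\ge1/d$. Lemma A.1 gives $\varphi_v\le Cvu_{j_0}\le Cd$. Finally, $\varsigma(\mathbb S_p^\tau)\le\{2\log(1/\tau)\}^{d-1}$. ∎

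*Proof of Example 3.1.* In the Cauchy model, with $x_j=\cot(\pi u_j/2)$,
$$
f(u)\propto(1+\|x\|_2^2)^{-(d+1)/2}\prod_j(1+x_j^2).
$$
Hence $u_j|\partial_{u_j}\log f|\le\frac\pi2(d+3)u_jx_j\le d+3$. Since $1+x_j^2$ is comparable to $u_j^{-2}$, we also have $\varphi_v\le C\prod_j\theta_j$.

For the Clayton copula with parameter $\vartheta>0$,
$$
f(u)\propto\Big(\sum_ju_j^{-\vartheta}-d+1\Big)^{-d-1/\vartheta}\prod_ju_j^{-\vartheta-1}.
$$
The bracket is at least $\max_ju_j^{-\vartheta}$. Hence $u_j|\partial_{u_j}\log f|\le\vartheta d+1$ and $\varphi_v\le C\prod_j\theta_j^\vartheta$.

In both cases Assumption 3.1 follows from $du_j/d\lambda\le u_j$. Both envelopes are $\varsigma$-integrable, because $\prod_j\theta_j\le\exp\{-\max_j|\log(\theta_j/\theta_1)|\}$. ∎

*Proof of Example 3.2.* For a Student copula, let $x_j$ be the coordinate on the Student scale. Then $|\partial_{x_j}\log f|\le C/(1+|x_j|)$ and $|dx_j/d\lambda|\le C(1+|x_j|)$.

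For the logistic copula with parameter $\vartheta\ge1$, put $x_j=-\log(1-u_j)$ and $\sigma=\|x\|_\vartheta$. Repeated differentiation gives
$$
f=e^{\sum_jx_j-\sigma}\prod_jx_j^{\vartheta-1}\sum_{h=1}^db_h\sigma^{h-\vartheta d},\qquad b_h\ge0.
$$
So $|\partial_{x_j}\log f|\le C(1+1/x_j)$, while $dx_j/d\lambda=u_j\le\min(1,x_j)$.

The inequality $f(u)\le e^{LD(u,u')}f(u')$ is preserved by sums, which covers mixtures. For the labels, note that $u\mapsto\theta_p(1/u)$ is Lipschitz in $\log u$, and hence for $D$. ∎

*Proof of Proposition 3.2.* (i) The number $N$ of indices $i\le m$ with $U_{i1}\le k/n$ is $\mathrm{Bin}(m,k/n)$, and all these points are extreme. Given $N$, their cells $\lceil nU_{i1}\rceil$ are distinct with probability at most $\exp\{-N(N-1)/(2k)\}$. This tends to zero in probability. The cells $\lceil n\tilde U_{i1}\rceil$ are always distinct.

(ii) Sufficiency follows from (2) and Example 3.1. For necessity, pass to a subsequence along which $m/n\to\alpha>0$.

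Put $l(x)=x_1+x_2-x_1x_2/(x_1+x_2)$. As $s\downarrow0$,
$$
s^{-1}\,\mathbb P[U_1\le sx_1\text{ or }U_2\le sx_2]=l(x)+O(s)
$$
uniformly on the unit simplex, and $\partial_jl$ is continuous on $\{x_j>0\}$. Let $N$ be the number of $i\le n$ with $\min_jR_{ij}\le k$, which is the number of rank-based extreme points. Under the conditions just stated and $k=o(n^{2/3})$, [8, Theorem 4.6] gives
$$
\sqrt k\,\{N/k-l(1,1)\}\rightsquigarrow B_0-\partial_1l(1,1)B_1-\partial_2l(1,1)B_2.
$$
Here $(B_0,B_1,B_2)$ is centred Gaussian, with $\operatorname{Var}B_0=l(1,1)$, $\operatorname{Var}B_j=\operatorname{Cov}(B_0,B_j)=1$ for $j=1,2$, and $\operatorname{Cov}(B_1,B_2)=2-l(1,1)$. Since $l(1,1)=3/2$ and $\partial_jl(1,1)=3/4$, the limit has variance $3/16$.

Given $N$, the number of extreme points among the first $m$ is hypergeometric. After centring at $3km/(2n)$ and dividing by $\sqrt k$, it is therefore asymptotically normal with variance $\frac32\alpha(1-\alpha)+\frac3{16}\alpha^2$. Under known margins the count is binomial, and the same normalization gives variance $\frac32\alpha$. The limits differ, so the total variation distance does not tend to zero. ∎

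## Appendix E. Proofs of the applications

Split the indices into two blocks of sizes $m_1=\lceil n/2\rceil$ and $m_2=\lfloor n/2\rfloor$. By exchangeability, Theorem 3.1 applies to each block. Functions are extended by zero at $*$.

*Proof of Theorem 4.1.* For a block $I$, put
$$
S_I=k^{-1}\sup_{h\in\mathcal H}\Big|\sum_{i\in I}\{h(Z_i)-\mathbb Eh(Z)\}\Big|,
$$
and define $\tilde S_I$ in the same way with $\tilde Z_i$ in place of $Z_i$. By (1), $\|\tilde S_I\|_{L^s}\le e\|S_I\|_{L^{qs}}$. By Jensen's inequality, adding the independent centred terms of the other block does not decrease the right-hand side. Summing over the two blocks gives (5).

For (6) we use [2, Theorem A.1]. Consider $m$ independent observations and a VC-class whose members lie in a set of probability $\kappa$. That theorem states that, with probability at least $1-e^{-x}$, all counts differ from their means by at most
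$$
\sqrt{m\kappa}\,(60\sqrt{V_{\mathcal A}}+2\sqrt x)+2x/3.
$$
Here $\kappa\le\mathbb P[\|V\|_p\ge t]\le d^{1+1/p}k/n$. By (2), the bound fails for a rank-based block with probability at most $e\cdot e^{-x/q}\le\delta/2$. Add the two bounds, use $\sqrt{m_1}+\sqrt{m_2}\le\sqrt{2n}$, and divide by $k$. ∎

*Proof of Theorem 4.2.* Put $x=q\log(12/\delta)$ and $\Gamma=\{V_{\mathcal G}\log(ek)+x\}/k$. Risks are at most $d^2$, so we may assume $\Gamma\le1$. In particular, $V_{\mathcal G}\le k$.

Let $A_g^+$ be the set on which $g$ errs and $g^*$ does not, and let $A_g^-$ be the set on which $g^*$ errs and $g$ does not. Write $p_g^\pm=\mathbb P[Z\in A_g^\pm]$. For a block $I$ and $\beta\in(0,1]$, put
$$
S_\pm=\sup_{g\in\mathcal G}\sum_{i\in I}\Big[\pm\{p_g^\pm-\mathbb 1_{A_g^\pm}(Z_i)\}-\beta\{p_g^\pm+\mathbb 1_{A_g^\pm}(Z_i)\}\Big].
$$
We use the standard symmetrization argument. By Jensen's inequality, $p_g^\pm$ may be replaced by the indicators of an independent copy of the sample, and random signs $\sigma_i$ may then be inserted. For $a,b\in\{0,1\}$, we have $\mathbb Ee^{2\beta\sigma_i(a-b)}\le e^{2\beta^2(a+b)}$. Sauer's lemma therefore gives
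$$
\mathbb Ee^{2\beta S_\pm}\le\mathbb E(N+1)^{V_{\mathcal G}}\le(Ck)^{V_{\mathcal G}}.
$$
Here $N$ is the number of points different from $*$ in the doubled block, a binomial variable with mean at most $2d^2k$. So $S_\pm\le Ck\Gamma/\beta$, except with probability $e^{-x}$.

Transfer these events by (2), for both signs and both blocks. Write $a_\pm=\Phi_{p,t}(A_g^\pm)$ and $\tilde a_\pm=\tilde\Phi_p(A_g^\pm)$. With probability at least $1-4e\cdot e^{-x/q}\ge1-\delta$, we have for all $g$
$$
(1-\beta)a_+\le(1+\beta)\tilde a_++C\Gamma/\beta,\qquad(1-\beta)\tilde a_-\le(1+\beta)a_-+C\Gamma/\beta.
$$
For $g=\tilde g$ we have $\tilde a_+\le\tilde a_-$, and hence $(1-\beta)^2a_+\le(1+\beta)^2a_-+C\Gamma/\beta$. The excess risk $E=a_+-a_-$ thus satisfies
$$
E\le2\beta(a_++a_-)+C\Gamma/\beta\le2\beta\beta_0E^\alpha+C\Gamma/\beta.
$$
Choosing $\beta=\Gamma^{(1-\alpha)/(2-\alpha)}$ gives $E\le C\Gamma^{1/(2-\alpha)}$. ∎
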